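# Sharp Worst-Case RMS of Leave-one-out Error Estimation for Linear Discriminant Analysis in the Multivariate Heteroskedastic Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the largest RMS of the leave-one-out error estimator for linear discriminant analysis (LDA) over all pairs of Gaussian populations. The two covariance matrices are arbitrary and unknown, and the classifier uses the pooled sample covariance. For fixed priors, sufficiently large class sample sizes $n_0\le n_1$, and every dimension $p\le n_0+n_1-4$, the largest squared RMS has exact order
$$\frac1{1+(n_0-p)_+}+\frac1{\sqrt{n_0}\,(1+p\,n_0^2/n_1^2)} .$$
For the univariate heteroskedastic model with equal priors and $n$ points per class, it equals $(\sqrt2-1)/(2\pi\sqrt n)+1/(8n)+o(1/n)$. The results give sample size requirements that are necessary as well as sufficient.

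*Key words:* Linear Discriminant Analysis, Error Estimation, Leave-one-out, RMS, Heteroskedasticity, Sample Size.

## 1 Introduction

A claim about a classifier is a claim about its error, and it can be no more reliable than the estimate of that error. When observations are scarce, the estimate must come from the training sample, and leave-one-out [1] is a standard choice. Its accuracy is measured by the root-mean-square (RMS) deviation from the true error. The RMS depends on the unknown populations, so planning a study requires its maximum over all populations in the model.

Exact analysis of error rates for Gaussian LDA goes back at least to Hills [2]. Zollanvari, Braga-Neto and Dougherty studied the joint distribution of true and estimated errors [3]. They also derived double asymptotic second moments for a known common covariance matrix [4]. In [5], the closest work to ours, they expressed the RMS in the univariate heteroskedastic model through Gaussian orthant probabilities. They maximized it numerically for equal variances, and proposed the multivariate case with known, distinct covariance matrices as a next step.

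Later work includes exact first-moment calculations for the bootstrap [6] and asymptotics for cross-validation when dimension and sample size grow together [7]. For general rules, the deviation of cross-validation can be controlled through stability [8,9]. Recent papers give variance laws for high-dimensional regression [10] and an exact analysis of the majority rule [11]. We know of no earlier determination of the worst-case RMS of leave-one-out for LDA over unequal covariance matrices.

This paper solves that problem up to constants, without assuming that the covariance matrices are known. In the model of [5], with balanced samples, it also finds the first two terms of the maximum. Heteroskedasticity changes the answer. With a common covariance matrix and $3\le p\le n_0/2$, the RMS is $O(n_0^{-1/2})$. With unequal matrices its maximum has order $n_0^{-1/4}$ in every fixed dimension.

Section 2 defines the classifier and the estimator, and Section 3 the performance criterion. Section 4 states the theorems, and Section 5 applies them to sample size. The Appendix contains the proofs.

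## 2 Linear Discriminant Analysis and Error Estimation

Let $X_1,\dots,X_{n_0}$ be drawn from $\Pi_0=N(\mu_0,\Sigma_0)$ and $X_{n_0+1},\dots,X_{n_0+n_1}$ from $\Pi_1=N(\mu_1,\Sigma_1)$, independently, in $\mathbb R^p$. The matrices $\Sigma_i$ are positive definite. We call this the *multivariate heteroskedastic Gaussian model*, and label the classes so that $2\le n_0\le n_1$.

Let $\bar X_i$ be the sample mean of class $i$, let $A_i$ be its centered sum of squares and products, and put $A=A_0+A_1$. Up to a positive factor, Anderson's statistic is
$$W(x)=\Big(x-\frac{\bar X_0+\bar X_1}2\Big)^TA^{-1}(\bar X_0-\bar X_1).\tag{1}$$
LDA assigns $x$ to class 1 when $W(x)\le0$. Its true error is $\epsilon=\alpha_0\epsilon^0+\alpha_1\epsilon^1$, where $\alpha_i>0$ is the prior probability of $\Pi_i$ and $\epsilon^i$ is the error on $\Pi_i$ given the sample.

Let $W^{(j)}$ be (1) with the means and $A$ recomputed without $X_j$. It exists almost surely when $p\le n_0+n_1-3$. Let $\hat\epsilon_i^l$ be the fraction of points $X_j$ of class $i$ that are misclassified by $W^{(j)}$. The leave-one-out estimator is
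$$\hat\epsilon^l=\alpha_0\hat\epsilon_0^l+\alpha_1\hat\epsilon_1^l .$$
This is the estimator of [5] when the priors equal the sampling fractions. When they differ, weighting by the sampling fractions introduces a bias that need not vanish [12].

## 3 Criteria for Performance of Error Estimation

We study
$$\mathrm{RMS}[\hat\epsilon^l]=\sqrt{E(\hat\epsilon^l-\epsilon)^2},\qquad \kappa(n_0,n_1,p)=\sup_{\mu_0,\mu_1,\Sigma_0,\Sigma_1}\mathrm{RMS}[\hat\epsilon^l].$$
Put $\Delta_i=\hat\epsilon_i^l-\epsilon^i$, so that $\hat\epsilon^l-\epsilon=\alpha_0\Delta_0+\alpha_1\Delta_1$. The following relations are written for class 0 and hold symmetrically for class 1.

Let $\epsilon^{0,(j)}$ be the true error of $W^{(j)}$ on $\Pi_0$, and let $\xi_j=I_{\{W^{(j)}(X_j)\le0\}}-\epsilon^{0,(j)}$. Then $\Delta_0$ is the average of the $\xi_j$ plus the average of the differences $\epsilon^{0,(j)}-\epsilon^0$. By exchangeability and $E\xi_j^2\le1/4$,
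$$E\Delta_0^2\le\frac1{2n_0}+2|E\xi_1\xi_2|+2E(\epsilon^{0,(1)}-\epsilon^0)^2.\tag{2}$$

Consider a *reduced sample* containing $k$ points of class 0 and all of class 1. Write $W$ for its discriminant and $W_y$ for the discriminant after $y$ is added to class 0. Set
$$\delta(x,y)=I_{\{W_y(x)\le0\}}-I_{\{W(x)\le0\}}.$$
If $X,X',Y,Y'$ are new independent points from $\Pi_0$, then
$$E\xi_1\xi_2=E\big[(\delta(X,Y)-\delta(X',Y))(\delta(Y,X)-\delta(Y',X))\big]\qquad(k=n_0-2),\tag{3}$$
$$E(\epsilon^{0,(1)}-\epsilon^0)^2=E[\delta(X,Y)\delta(X',Y)]\qquad(k=n_0-1).\tag{4}$$
Identity (4) follows by conditioning on $Y$ and the reduced sample. For (3), take $X=X_1$ and $Y=X_2$. Each $\xi_j$ has mean zero in $X_j$ given all other points. We may therefore subtract from each $\xi_j$ the centered loss of the reduced classifier at $X_j$ without changing $E\xi_1\xi_2$, which gives (3). This product form is due to Kumar et al. [9]; see also [10, Proposition 1].

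## 4 Leave-one-out Error Estimator

Define
$$\Lambda=\frac1{1+(n_0-p)_+}+\frac1{\sqrt{n_0}\,(1+p\,n_0^2/n_1^2)} .$$
The first two theorems show that $\kappa^2$ has order $\Lambda$.

**Theorem 1** *There is an absolute constant $C$ such that, in the multivariate heteroskedastic Gaussian model,*
$$\kappa^2(n_0,n_1,p)\le C\Lambda$$
*for all priors, all $n_0\le n_1$ and all $1\le p\le n_0+n_1-3$.*

*Proof.* Given in Section 7.

**Theorem 2** *There are constants $c>0$ and $n_*$, depending only on $\alpha_0$, such that*
$$\kappa^2(n_0,n_1,p)\ge c\Lambda$$
*whenever $n_*\le n_0\le n_1$ and $1\le p\le n_0+n_1-4$.*

*Proof.* Given in Section 8.

The two terms have different causes. The first arises when the smaller class supplies nearly all of the pooled scatter. The second arises when that class varies essentially along one line. The component of the discriminant along the line is then occasionally so small that deleting one point changes it appreciably, and many leave-one-out decisions fail together. A near tie has a similar effect on the majority rule [11].

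In one dimension the constants can be found.

**Theorem 3** *Let $p=1$, $n_0=n_1=n$ and $\alpha_0=\alpha_1=1/2$. Write $\mu=\mu_0-\mu_1$ and $\sigma^2=\sigma_0^2+\sigma_1^2$, where $\sigma_i^2$ are the class variances. Uniformly in all four parameters,*
$$\mathrm{RMS}[\hat\epsilon^l]^2=\frac{(4-\sqrt2)(\sigma_0+\sigma_1)/\sigma-2}{8\pi\sqrt n}\;e^{-n\mu^2/(2\sigma^2)}+O(1/n).\tag{5}$$
*Moreover,*
$$\kappa^2(n,n,1)=\frac{\sqrt2-1}{2\pi\sqrt n}+\frac1{8n}+o(1/n),\tag{6}$$
*and identical populations attain this value up to $o(1/n)$.*

*Proof.* Given in Section 9.

## 5 RMS Bounds

Table 1 specializes Theorems 1 and 2 to a balanced design. The worst case improves as features are added, until $p$ is about $\sqrt n$. It deteriorates as $p$ approaches the size of one class, although the pooled matrix remains invertible for nearly twice as many features.

**Table 1.** Order of $\kappa(n,n,p)$.

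| Dimension | Worst-case RMS |
|---|---|
| $1\le p\le\sqrt n$ | $p^{-1/2}n^{-1/4}$ |
| $\sqrt n\le p\le n/2$ | $n^{-1/2}$ |
| $n/2\le p\le n$ | $(n-p+1)^{-1/2}$ |
| $n\le p\le 2n-4$ | $1$ |

To guarantee an RMS of at most $r$, it suffices to have
$$n\ge p+Cr^{-2}\qquad\text{and}\qquad n\ge Cp^{-2}r^{-4}.$$
For small $r$, within the range of Theorem 2, both conditions are necessary with a smaller constant.

Enlarging only one class can weaken the guarantee. For fixed priors and $\sqrt{n_0}\le p\le n_0/2$, raising $n_1$ from $n_0$ to $n_0\sqrt p$ raises the order of $\kappa$ from $n_0^{-1/2}$ to $n_0^{-1/4}$. This cannot happen with a common covariance matrix (Section 7.4).

Theorem 3 confirms asymptotically the numerical observation in [5] that zero separation is the worst case. It also shows that unequal variances do not increase the first two terms. Table 2 compares the sample sizes computed in [5] with those obtained by dropping the remainder in (6). The latter are approximations, since the remainder is not explicit.

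**Table 2.** Univariate sample size per class for a target RMS.

| Target RMS | 0.05 | 0.06 | 0.07 | 0.08 | 0.09 | 0.10 |
|---|---|---|---|---|---|---|
| Computed in [5] | 793 | 403 | 230 | 143 | 95 | 67 |
| From (6) | 793 | 402 | 230 | 143 | 95 | 67 |

## 6 Conclusion

We have found the order of the worst-case RMS of leave-one-out for LDA with unknown, unequal covariance matrices, jointly in the dimension and both sample sizes. Sharp constants are obtained only in the balanced univariate case. The lower bounds use pairs of covariance matrices that are nearly singular relative to each other. A natural next problem is to find the worst case when the condition number of $\Sigma_0^{-1}\Sigma_1$ is prescribed.

## Appendix

The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\phi,\Phi$ for the standard normal density and distribution function. We use five standard facts.

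**(a)** [13] A Gaussian sample mean is independent of the residuals. Let $S$ be an $r\times r$ standard Wishart matrix with $\nu\ge r$ degrees of freedom, and let $e$ be a fixed unit vector. Then $1/(e^TS^{-1}e)\sim\chi^2_{\nu-r+1}$ and $S^{-1}e=(e^TS^{-1}e)(e+\zeta)$. The vector $\zeta$ is independent of $e^TS^{-1}e$. It has the law of $G/\chi$, where $G$ is standard Gaussian on $e^\perp$ and $\chi$ is an independent chi variable with $\nu-r+2$ degrees of freedom.

**(b)** [14] For $r\le\nu$, the singular values of a $\nu\times r$ standard Gaussian matrix lie within $\sqrt r+x$ of $\sqrt\nu$, except with probability $2e^{-x^2/2}$.

**(c)** [15] If $Z$ is standard Gaussian and $B\succeq0$, then $|Z^TBZ-\operatorname{tr}B|\le2\|B\|_F\sqrt x+2\|B\|x$, except with probability $2e^{-x}$.

**(d)** [16] The $L^4$ norm of a polynomial of degree at most two in Gaussian variables is at most three times its $L^2$ norm.

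**(e)** [17] An empirical distribution function based on $n$ independent points is uniformly within $x/\sqrt n$ of the true one, except with probability $2e^{-2x^2}$.

## 7 Proof of Theorem 1

In this section "class 0" may be either class. Let $n$ be its size and $m$ the size of the other class, and assume $p\le n-2$. Take a reduced sample with $k\in\{n-2,n-1\}$. Let $a,a'$ be its class means and $A=A_0+A_1$ its scatter matrix. Put $D=a-a'$ and $\langle u,v\rangle=u^TA^{-1}v$, so that
$$2W(x)=\langle x-a',x-a'\rangle-\langle x-a,x-a\rangle.\tag{7}$$
Define
$$B=\Sigma_0^{1/2}A^{-1}\Sigma_0^{1/2},\qquad T=\operatorname{tr}B,\qquad F=\|B\|_F,$$
and let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $B$. Write $a=\mu_0+\Sigma_0^{1/2}g$, where $G=\sqrt k\,g$ is standard Gaussian and independent of $(A_0,A_1,a')$.

For a new point $X=\mu_0+\Sigma_0^{1/2}Z$ we have $W(X)=b+w^TZ$, where $b=W(\mu_0)$ and $w=\Sigma_0^{1/2}A^{-1}D$. Set
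$$s=|w|,\qquad\rho^2=b^2+s^2,\qquad\eta=\min\Big\{1,\frac{F^2}{k^2\rho^2}\Big\}.$$

### 7.1 Reduction to the size of the discriminant

**Lemma 1** *Let $Z$ be a standard Gaussian vector of dimension at least two, and let $Q\ge0$ be a polynomial in $Z$ of degree at most six. If $s\ge0$ and $\rho^2=b^2+s^2>0$, then*
$$P\big((b+sZ_1)^2\le Q,\ (b+sZ_2)^2\le Q\big)\le C\,EQ/\rho^2 .$$

*Proof.* First, the set $\{z\in[i,i+1]:|b+sz|\le t\}$ has length at most $4(2+|i|)t/\rho$. This is clear if $t\ge\rho/2$. If $t<\rho/2$ and the set is nonempty, then $\rho\le|b|+s\le t+(2+|i|)s$. Hence $s\ge\rho/(2(2+|i|))$, and the length is at most $2t/s$.

Now condition on all coordinates except $Z_1,Z_2$, and let $\tau^2$ be the conditional mean of $Q$. All norms on bivariate polynomials of degree at most six are equivalent. Thus $Q\le C\tau^2(1+|i|+|j|)^6$ on the square $[i,i+1]\times[j,j+1]$. The event meets this square in area at most $C(1+|i|+|j|)^8\tau^2/\rho^2$. Multiply by the largest Gaussian density on the square, sum over integers $i,j$, and take expectations. ∎

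**Lemma 2** *We have*
$$E\Delta_0^2\le\frac Cn+C\max_kE\Big[\frac{F^2}{(1+T)^2}+\eta\Big].$$
*This also holds for singular covariance matrices, provided that $A$ is invertible and $D\ne0$ almost surely.*

*Proof.* Since $p\le k$, the event $|g|>2$ has probability at most $C/n$. Fix a reduced sample with $|g|\le2$.

Put $h=1/(k+1)$, $u=x-a$, $v=y-a$ and $H=\langle v,v\rangle$. Adding $y$ changes $a$ to $a+hv$ and $A$ to $A+(1-h)vv^T$. Let $\gamma=1/(H+(1-h)^{-1})$. The Sherman–Morrison formula gives
$$W_y(x)=\langle u+\tfrac12D-\tfrac h2v,\,D+hv\rangle-\gamma\,\langle u+\tfrac12D-\tfrac h2v,\,v\rangle\langle v,\,D+hv\rangle .$$
Subtracting $W(x)=\langle u+\frac12D,D\rangle$ yields
$$W_y(x)-W(x)=(1-\gamma H)\big(h\langle u,v\rangle-\tfrac12h^2H\big)-\gamma\big(\langle u,v\rangle\langle v,D\rangle+\tfrac12\langle v,D\rangle^2\big).$$
Note that $0<\gamma\le1/(1+H)$. Whenever $1+H\ge(1+T)/2$, the square of this difference is therefore at most
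$$Q(x,y)=C\Big[h^2\langle u,v\rangle^2+h^4H^2+\frac{\langle u,v\rangle^2\langle v,D\rangle^2+\langle v,D\rangle^4}{(1+T)^2}\Big].$$

Let $x,y$ be independent points from $\Pi_0$, with standardized versions $Z,Z'$. Then
$$\langle u,v\rangle=(Z-g)^TB(Z'-g),\qquad\langle v,D\rangle=w^T(Z'-g),\qquad H=(Z'-g)^TB(Z'-g).$$
Consequently,
$$E\langle u,v\rangle^2\le25F^2,\qquad E\langle v,D\rangle^2\le5s^2,\qquad T\le EH\le5T,\qquad\operatorname{Var}H\le18F^2.$$
By Chebyshev's inequality, $1+H<(1+T)/2$ has probability at most $72F^2/(1+T)^2$.

Since $b=\frac12\langle D,D\rangle-g^Tw$, we have $\langle D,D\rangle\le6\rho$. Hence $s^2\le\lambda_1\langle D,D\rangle\le6F\rho$. Using also (d), $s\le\rho$ and $T^2\le pF^2$, we obtain
$$\frac{EQ}{\rho^2}\le C\Big[\frac{F^2}{k^2\rho^2}+\frac{F^2}{(1+T)^2}\Big].$$

Expand (3). Each of its four terms, like (4), is a product of two factors $\delta$ whose first arguments are distinct independent points. Outside the exceptional events for $H$, such a product vanishes unless $W^2$, at both points, is at most the sum of the two corresponding polynomials $Q$. Lemma 1, after a rotation, bounds this probability by $C\,EQ/\rho^2$. Each product is also bounded by one in absolute value. Substitution in (2) completes the proof. ∎

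### 7.2 How often the discriminant is small

If $x_j\ge0$ and $\sum x_j\ge4\max x_j>0$, then for all real $t_j$,
$$E\Big[\sum x_j(G_j-t_j)^2\Big]^{-1}\le\frac2{\sum x_j}.\tag{8}$$
To see this, normalize $\sum x_j=1$. Since $Ee^{-y(G_j-t_j)^2}\le(1+2y)^{-1/2}$, the left side is at most $\int_0^\infty\prod_j(1+2yx_j)^{-1/2}dy$. Concavity gives $\log(1+2yx_j)\ge4x_j\log(1+y/2)$. The integral is thus at most $\int_0^\infty(1+y/2)^{-2}dy=2$.

**Lemma 3** *Let $V=k\langle a'-\mu_0,a'-\mu_0\rangle/F$. Then*
$$E[\eta\mid A_0,A_1,a']\le\frac2k+\frac{C\,I_{\{F<2\lambda_1\}}}{\sqrt k\,(1+V)}.$$

*Proof.* Work in an eigenbasis of $B$ and put $l_j=\lambda_j/F$, so that $\sum l_j^2=1$. The vector $w-Bg$ is fixed by the conditioning. Together with (7), this gives, for some fixed $t_j$,
$$\frac{k^2\rho^2}{F^2}\ge k\sum l_j^2(G_j-t_j)^2+\frac14\Big(V-\sum l_jG_j^2\Big)^2.\tag{9}$$
If $l_1\le1/2$, then (8) gives the bound $2/k$.

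Suppose $l_1>1/2$. For every $z\ge0$,
$$\int_{\mathbb R}\min\Big\{1,\frac1{kl_1^2(x-t_1)^2+z^2}\Big\}dx\le\frac C{\sqrt k\,(1+z)}.\tag{10}$$
We use (10) to integrate over $G_1$. Put $\tau=\sum_{j\ge2}l_j$. There are three cases.

*Case $V\ge8\tau$.* On the event $\sum l_jG_j^2\le V/2$, apply (10) with $z=V/4$. The indicator of the complementary event is at most $\exp(\frac14\sum l_jG_j^2-V/8)$. We have $\phi(x)e^{l_1x^2/4}\le1$ and $Ee^{l_jG_j^2/4}=(1-l_j/2)^{-1/2}\le e^{l_j/2}$. By (10) with $z=0$, the complementary event contributes at most $Ck^{-1/2}e^{\tau/2-V/8}\le Ck^{-1/2}e^{-V/16}$.

*Case $V<8\tau$ and $\tau\le6$.* Here $V<48$, so (10) with $z=0$ suffices.

*Case $V<8\tau$ and $\tau>6$.* Apply (10) conditionally, with $z^2=k\sum_{j\ge2}l_j^2(G_j-t_j)^2$. For $j\ge2$ put $l_j'=\min(l_j,l_5)$. Then $\sum l_j'\ge\tau-3\ge\tau/2$, so $\sum l_j'^2\ge\tau^2/(4p)$. Also $\sum l_j'^2\ge4\max l_j'^2$. By (8) and $p\le k$, we get $Ez^{-2}\le8/\tau^2$. Hence $E(1+z)^{-1}\le\sqrt8/\tau\le C/(1+V)$. ∎

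### 7.3 The pooled scatter matrix

The next lemma lets $p$ approach $n$ with no assumption on the other class.

**Lemma 4** *Let $Z$ be a $\nu\times p$ standard Gaussian matrix with $\nu\ge p$. Let $M\succeq0$ be fixed, and put $B=(Z^TZ+M)^{-1}$. For every $1\le d\le\nu$,*
$$P\Big(\nu-\operatorname{tr}(Z^TZB)\ge d\ \text{ and }\ \|B\|>\frac{C(1+\operatorname{tr}B)}d\Big)\le Ce^{-cd}.$$

*Proof.* We may assume $j=\lfloor d/500\rfloor\ge1$. Append to $Z$ an independent $j\times p$ standard Gaussian matrix $Y$, obtaining $\tilde Z$. Put
$$R=I-\tilde Z(\tilde Z^T\tilde Z+M)^{-1}\tilde Z^T .$$
Then $0\preceq R\preceq I$. Its upper $\nu\times\nu$ block dominates $I-ZBZ^T$, so $\operatorname{tr}R\ge\nu-\operatorname{tr}(Z^TZB)$. By the Woodbury identity, its lower $j\times j$ block is $(I+YBY^T)^{-1}$.

The law of $R$ is invariant under orthogonal conjugation. Jointly with $\operatorname{tr}R$, the lower block is therefore distributed as
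$$(\Gamma^T\Gamma)^{-1/2}\,\Gamma^TR\Gamma\,(\Gamma^T\Gamma)^{-1/2},$$
where $\Gamma$ is an independent $(\nu+j)\times j$ standard Gaussian matrix.

Fix $R$ with $\operatorname{tr}R\ge d$. For a unit vector $v$, fact (c) with $x=\operatorname{tr}R/100$ gives $|v^T\Gamma^TR\Gamma v-\operatorname{tr}R|\le\frac14\operatorname{tr}R$, except with probability $2e^{-d/100}$. Take a union bound over a $1/4$-net of the unit sphere with at most $9^j$ points. It gives $\|\Gamma^TR\Gamma-(\operatorname{tr}R)I\|\le\frac12\operatorname{tr}R$, except with probability $2e^{-cd}$. The same argument applies with $I$ in place of $R$.

Thus, outside an event of probability $Ce^{-cd}$, the inequality $\operatorname{tr}R\ge d$ implies that $I+YBY^T$ has condition number at most 9. In that case, with $y^T$ the first row of $Y$,
$$\|YBY^T\|\le9(1+y^TBy).$$
Let $v_1$ be a leading unit eigenvector of $B$. By (c), outside another event of probability $Ce^{-cd}$,
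$$\|YBY^T\|\ge\|B\|\,|Yv_1|^2\ge\frac j2\|B\|,\qquad y^TBy\le2\operatorname{tr}B+\frac j{36}\|B\|.$$
These three inequalities give $\|B\|\le72(1+\operatorname{tr}B)/j$. ∎

We now prove the theorem. It suffices to show $E\Delta_0^2\le C\Lambda$ for either labeling of the classes. Since $|\Delta_0|\le1$, we may assume $n_0-p\ge6$. Put $\nu=k-1$ and $d=\nu-p$. Then $d\ge(n_0-p)/2$, so $1/n\le1/d\le C\Lambda$.

Given $A_1$, the matrix $B$ has the form in Lemma 4, with $M=\Sigma_0^{-1/2}A_1\Sigma_0^{-1/2}$ and $\operatorname{tr}(Z^TZB)=\operatorname{tr}(A_0A^{-1})\le p$. Apply (b), and apply Lemma 4 with both $d$ and $\nu/2$. Outside an event of probability $Ce^{-c(n_0-p)}\le C\Lambda$, determined by $(A_0,A_1)$, we have
$$A_0\preceq9n\Sigma_0,\qquad A_1\preceq9m\Sigma_1,\qquad\lambda_1\le C(1+T)/d,\tag{11}$$
$$\operatorname{tr}(A_0A^{-1})\le\nu/2\ \Longrightarrow\ \lambda_1\le C(1+T)/n.\tag{12}$$
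Since $F^2\le\lambda_1T$, (11) gives $F^2/(1+T)^2\le C/d$. By Lemma 2, it remains to bound $E\eta$.

Let $K$ be a large absolute constant. If $p\le K$ or $d\le K\sqrt n$, Lemma 3 already gives $E\eta\le C/\sqrt n\le C\Lambda$.

Otherwise, fix $(A_0,A_1)$ satisfying (11), (12) and $F<2\lambda_1$. Then
$$T\le\sqrt p\,F\le C\sqrt p\,(1+T)/d.$$
Because $\sqrt p/d\le1/K$, this forces $T\le1$ and $T\le C\sqrt p/d$. One of $p,d$ is at least $n/4$, so $d\sqrt p\ge n\sqrt K/4$. For $K$ large enough, it follows that
$$\operatorname{tr}(A_0A^{-1})\le9nT\le Cp/\sqrt K\le p/2.$$

This has two consequences. First, (12) gives $F\le C/n$. Second, the eigenvalues $x_j\in[0,1]$ of $A^{-1/2}A_1A^{-1/2}$ have sum at least $p/2\ge4$.

Conditionally on $(A_0,A_1)$, the vector $A^{-1/2}(a'-\mu_0)$ is Gaussian. By (11), the ordered eigenvalues of its covariance matrix are at least $x_j/(9m^2)$. Thus (8) gives
$$E[V^{-1}\mid A_0,A_1]\le\frac Fk\cdot\frac{36m^2}p\le\frac{Cm^2}{pn^2}.$$
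Since $(1+V)^{-1}\le\min(1,V^{-1})$, Lemma 3 yields
$$E\eta\le C\Lambda+\frac C{\sqrt n\,(1+pn^2/m^2)}.$$
For either labeling, $n\ge n_0$ and $n/m\ge n_0/n_1$, so the last term is at most $C\Lambda$. ∎

### 7.4 The well-conditioned case

The following estimate is needed in Section 8.

**Lemma 5** *In the setting of Lemma 2, suppose that $B$ has $r\ge2$ nonzero eigenvalues. Suppose also that, except with probability $C/n$, they are all at most $C/n$ and within a constant factor of each other. Then $E\Delta_0^2\le C/n$ if $r\ge3$, and $E\Delta_0^2\le C(\log n)/n$ if $r=2$.*

*Proof.* Outside the exceptional event, $F^2\le Cp/n^2\le C/n$. Inequality (9) gives $\eta\le C\min\{1,r/(k|G-t|^2)\}$ with $G,t\in\mathbb R^r$. For $r\ge3$, the integral used for (8) gives $E|G-t|^{-2}\le1/(r-2)$. For $r=2$, bound the Gaussian density on the unit disc about $t$ and integrate in polar coordinates. Outside that disc the minimum is at most $2/k$. Now apply Lemma 2. ∎

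By (b), the lemma applies to both classes when $\Sigma_0=\Sigma_1$ and $3\le p\le n_0/2$. This proves the $O(n_0^{-1/2})$ comparison made in Sections 1 and 5.

## 8 Proof of Theorem 2

Write $n=n_0$ and $m=n_1$, with $n$ large. Split $\mathbb R^p=\mathbb R^{p_0}\times\mathbb R^{p_1}$, where $1\le p_0\le n-2$ and $0\le p_1\le m-2$. We use the models
$$\Sigma_0=\operatorname{diag}(I,0),\qquad\Sigma_1=\operatorname{diag}(0,I),\qquad\mu_0\in\mathbb R^{p_0}\times\{0\},\qquad\mu_1=0 .$$
Regard the full-sample means $a,a'$ and scatter matrices $A_0,A_1$ as objects in their own blocks. Put $t=a^TA_0^{-1}a$ and $q=a'^TA_1^{-1}a'$, with $q=0$ if $p_1=0$. Then
$$2W(z,y)=q-t+2z^TA_0^{-1}a-2y^TA_1^{-1}a'.\tag{13}$$
By (a), $mq$ is distributed as a ratio $\chi^2_{p_1}/\chi^2_{m-p_1}$ of independent variables.

These singular models give valid lower bounds on $\kappa$. The full and deleted scatter matrices are almost surely invertible, and the discriminants are almost surely nonzero at their test points. Generate data with covariances $\Sigma_i+\varepsilon I$ from common Gaussian variables and let $\varepsilon\to0$. All classification indicators converge almost surely, so the RMS converges.

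### 8.1 The first term of $\Lambda$

Take $p_0=\min(p,n-2)$. Then $p_1\le m-2$, since $p\le n+m-4$. Put $d=n-p_0+1$, which is at most $3(1+(n-p)_+)$, and take $|\mu_0|=20\sqrt{n/d}$. We prove that the squared RMS is at least $c\alpha_0^2/d$.

The data matrix of class 0 is $\mathbf 1a^T+UA_0^{1/2}$. Here $U$ is independent of $(a,A_0)$ and uniformly distributed over matrices with orthonormal columns orthogonal to $\mathbf 1$. Leave-one-out is unchanged by an invertible linear map of the first block. Apply $A_0^{-1/2}$, followed by an orthogonal map sending $A_0^{-1/2}a$ to $\sqrt t\,e_1$. This does not change the law of $U$.

Let $\mathcal F$ be generated by $t$ and the sample of class 1. We have shown that the law of $\hat\epsilon^l$, given $(a,A_0)$ and class 1, depends only on $\mathcal F$. Hence $\hat\epsilon^l$ and $\epsilon$ are conditionally independent given $\mathcal F$. By (13), $\epsilon^1$ is $\mathcal F$-measurable. Therefore
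$$\mathrm{RMS}[\hat\epsilon^l]^2\ge\alpha_0^2\,E\operatorname{Var}(\epsilon^0\mid\mathcal F).\tag{14}$$
Conditioning on more variables can only decrease the right side.

Write $a=Re$ with $R=|a|$. By (a), $R^2/t\sim\chi^2_{d-1}$ independently of $a$, and $A_0^{-1}a=(t/R)(e+\zeta)$. We may represent $\zeta=G/\chi$, where $\chi$ has $d$ degrees of freedom. Then (13) gives
$$\epsilon^0=\Phi(-f),\qquad f=\frac{\beta+\mu_0^T\zeta}{\sqrt{1+|\zeta|^2}},\qquad\beta=\mu_0^Te-\frac R2+\frac{qR}{2t}.$$
If $|a-\mu_0|\le2$, then $R\ge18$, the number $\mu_0^Te-R/2$ is within 3 of $|\mu_0|/2$, and the component of $\mu_0$ orthogonal to $e$ has length at most 2.

*Case $p>n/2$.* The term $qR/(2t)$ vanishes unless $d=3$. When $d=3$ it equals $q\chi_2^2/(2R)$, which is bounded in probability uniformly in $n,m,p$. Thus, with probability at least $1/2$,
$$7\sqrt{n/d}\le\beta\le C\sqrt{n/d},\qquad n/4\le|G|^2\le2n,\qquad|\mu_0^TG|\le10.$$
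Condition on such values of $(\mathcal F,a,G)$. As a function of $\chi$,
$$f=\frac{\beta\chi+\mu_0^TG}{\sqrt{\chi^2+|G|^2}},\qquad f'=\frac{\beta|G|^2-\chi\,\mu_0^TG}{(\chi^2+|G|^2)^{3/2}}.$$
On $0\le\chi\le2\sqrt d$ we have $|f|\le C$ and $f'\ge c/\sqrt d$.

Markov's inequality gives $P(\chi\le2\sqrt d)\ge3/4$, and every chi density is bounded by one. Two independent copies of $\chi$ therefore lie in this interval and differ by at least $1/8$ with probability at least $9/16-1/4$. The conditional variance of $\epsilon^0$ is thus at least $c/d$.

*Case $p\le n/2$.* Now $q=0$, $d\ge n/2$ and $20\le|\mu_0|\le29$. Given $(t,e,\zeta)$, the density $\pi$ of $R$ satisfies
$$\pi(R)\propto R^{n-1}\exp\big(-\tfrac12(n+1/t)R^2+n(\mu_0^Te)R\big).$$
This is the polar density of $a$ multiplied by the likelihood $R^{n-p}e^{-R^2/(2t)}$.

Let $\mathcal E=\{t\ge1/n,\ \mu_0^Te\ge0\}$. On $\mathcal E$, the ratio of $\pi$ to the density of $\chi_n/\sqrt{2n}$ is nondecreasing, so $E_\pi R^{-2}\le2n/(n-2)\le4$. Integration by parts gives
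$$E_\pi(\pi'/\pi)^2=(n-1)E_\pi R^{-2}+n+1/t\le6n.$$
A second integration by parts and the Cauchy–Schwarz inequality give the Cramér–Rao bound
$$\operatorname{Var}_\pi\epsilon^0\ge\frac{(E_\pi\partial_R\epsilon^0)^2}{6n},\qquad\partial_R\epsilon^0=\frac{\phi(f)}{2\sqrt{1+|\zeta|^2}}>0 .$$
With probability at least $1/2$ we have $|a-\mu_0|\le2$, $R^2/t\le2n$ and $|\zeta|^2\le2$. These imply $\mathcal E$ and $\partial_R\epsilon^0\ge c$. By Jensen's inequality, the expected conditional variance is at least $(E[I_{\mathcal E}\partial_R\epsilon^0])^2/(6n)\ge c/d$.

In both cases, (14) gives the required bound.

### 8.2 The second term of $\Lambda$

Put $\omega=1+pn^2/m^2$, and let $c_1\le1$ be a small constant depending on $\alpha_0$. If $p>n$ or $\omega>c_1\sqrt n$, the second term of $\Lambda$ is at most $1/c_1$ times the first. We may therefore assume $p\le n$ and $\omega\le c_1\sqrt n$. Then $p^2/m^2\le\omega/n$, so $p\le m/4$ for large $n$.

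Take $p_0=1$ and $\mu_0=0$. Write $x_j=X_j-a$ for the residuals of class 0, and put $\theta=n/(n-1)$. Deleting $X_j$ changes its residual to $\theta x_j$ and the scatter to $A_0-\theta x_j^2$. By (7), leave-one-out errs at $X_j$ exactly when
$$qA_0+a^2+2ax_j\le(\theta^2-1+\theta q)x_j^2 .\tag{15}$$
The full classifier errs at $a+x$ exactly when $qA_0+a^2+2ax\le0$.

Let $L=1+n^2q$. Since $Eq=(p-1)/(m(m-p-1))$, we have $EL\le2\omega$, and so $P(L\le4\omega)\ge1/2$. Condition on a sample of class 1 with $L\le4\omega$, and consider two events.

1. The mean satisfies $L/n\le a\le2L/n$. Since $L\le4\sqrt n$, this has probability at least $cL/\sqrt n$.
2. We have $n/2\le A_0\le2n$, and the empirical distribution function of the residuals is uniformly within $C/\sqrt n$ of $\Phi$. By (e) and $Ea^2=1/n$, this has probability at least $1/2$.

The events are independent, because the second depends only on the residuals. Suppose both occur, and put $\tau=(qA_0+a^2)/(2a)$. Then $(L-1)/(8L)\le\tau\le2$. Since $\theta^2-1\ge2/n$, condition (15) holds whenever
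$$x_j+\tau\le x_j^2/(2L).$$
This inequality holds on $(-\infty,-\tau]$ and also on
$$J=\begin{cases}(-\tau,\,-\tau+\tau^2/(8L)],&L\ge2,\\ [6,\infty),&L<2.\end{cases}$$
In the first case $\tau\ge1/16$. In both cases $J$ has standard Gaussian measure at least $c/L$.

The true error is $\epsilon^0=\Phi(a-\tau)\le\Phi(-\tau)+8/\sqrt n$. Hence $\Delta_0\ge c/L-C/\sqrt n\ge c/(2L)$ once $c_1$ is small. Writing $\Delta^\pm$ for positive and negative parts, we conclude that
$$E(\Delta_0^+)^2\ge c\,E\Big[\frac{I_{\{L\le4\omega\}}}{L\sqrt n}\Big]\ge\frac c{\omega\sqrt n}.\tag{16}$$

It remains to exclude cancellation by class 1.

- If $p=1$, class 1 is always classified correctly, so $\Delta_1=0$.
- If $p=2$, apply (15) with the classes exchanged. Its right side is nonnegative, so leave-one-out errs at every training point at which the full classifier errs. Those points are the ones in a half-line, and (e) gives $E(\Delta_1^-)^2\le C/m$.
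- If $p\ge3$, apply Lemma 5 to class 1. On its range, $B$ is an inverse standard Wishart matrix of dimension $p-1\le m/4$, so (b) verifies the hypothesis. Thus $E\Delta_1^2\le C/m$ for $p\ge4$, and $E\Delta_1^2\le C(\log m)/m$ for $p=3$.

The triangle inequality gives
$$\mathrm{RMS}[\hat\epsilon^l]\ge\alpha_0\sqrt{E(\Delta_0^+)^2}-\sqrt{E(\Delta_1^-)^2}.$$
By (16), the last term is at most half of the preceding one. For $p\ne3$ this follows by taking $c_1$ small. For $p=3$ it follows by taking $n$ large, since then $\omega\le4$. Therefore $\kappa^2\ge c\alpha_0^2/(\omega\sqrt n)$. Together with Section 8.1, this proves the theorem. ∎

## 9 Proof of Theorem 3

All $O(\cdot)$ terms in this section are uniform in the parameters. Let $D=\bar X_0-\bar X_1\sim N(\mu,\sigma^2/n)$, with density $f_D$. Put $s=\operatorname{sign}D$, $\theta=n/(n-1)$ and $z_i=(\bar X_i-\mu_i)/\sigma_i$.

For a training point $X$ of class $i$, let $y=(-1)^is(X-\bar X_i)$. Apart from ties, leave-one-out errs exactly when $\big|y+|D|\big|\le\theta|y|$, that is, when
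$$y\ge(n-1)|D|\qquad\text{or}\qquad y\le-|D|/(1+\theta).$$
Let $U$ and $V$ be the fractions of the $2n$ points satisfying the first and second conditions. Then $\hat\epsilon^l=U+V$, while
$$\epsilon=\frac12\sum_{i=0}^1\Phi\Big((-1)^isz_i-\frac{|D|}{2\sigma_i}\Big).$$

**The term $U$.** The residuals are independent of the means and have variances $\sigma_i^2/\theta$. Thus $E[U\mid\bar X_0,\bar X_1]=u(D)$, where
$$u(x)=\frac12\sum_{i=0}^1\Phi\big(-\sqrt{n(n-1)}\,|x|/\sigma_i\big).$$
For $j=0,1,2$ we have $\int|x|^ju(x)\,dx\le C(\sigma/n)^{j+1}$. Since $f_D\le\sqrt n/\sigma$,
$$Eu(D)=O(n^{-1/2}),\qquad E[u(D)|D|]/\sigma=O(n^{-3/2}).\tag{17}$$
Two residuals in one class are negatively correlated Gaussians. By Slepian's inequality [18], the indicators that they exceed a fixed threshold have nonpositive covariance. Hence
$$E(U-u(D))^2\le Eu(D)/n=O(n^{-3/2}).\tag{18}$$

Integration by parts gives, for $a,b>0$,
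$$\int_0^\infty\Phi(-x/a)\Phi(-x/b)\,dx=\frac{a+b-\sqrt{a^2+b^2}}{2\sqrt{2\pi}} .$$
Expand $f_D$ about zero. The linear term drops out because $u$ is even, and $|f_D''|\le C(\sqrt n/\sigma)^3$. We obtain
$$Eu(D)^2=\frac{(4-\sqrt2)(\sigma_0+\sigma_1)/\sigma-2}{8\pi\sqrt n}\,e^{-n\mu^2/(2\sigma^2)}+O(n^{-3/2}).\tag{19}$$

**The term $V-\epsilon$.** Let $H_i$ be the empirical distribution function of the points $(X-\mu_i)/\sigma_i$ of class $i$, minus $\Phi$. Put $t_i=z_i-(-1)^iD/((1+\theta)\sigma_i)$. We have $1/(1+\theta)=1/2+O(1/n)$ and $\sup_{y\ge0}y\phi(z-y)\le C(1+|z|)$. The mean value theorem therefore gives, almost surely,
$$V-\epsilon=\frac s2\big(H_0(t_0)-H_1(t_1)\big)+O\Big(\frac{1+|z_0|+|z_1|}n\Big).\tag{20}$$
By (e), $E(V-\epsilon)^2=O(1/n)$. The variable $U-u(D)$ is orthogonal to $u(D)$, so (18) and the Cauchy–Schwarz inequality yield
$$\mathrm{RMS}[\hat\epsilon^l]^2=Eu(D)^2+2E[u(D)(V-\epsilon)]+E(V-\epsilon)^2+O(n^{-5/4}).\tag{21}$$

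**The mixed term.** Let $r=E[V-\epsilon\mid\bar X_0,\bar X_1]$. Since
$$E[V\mid\bar X_0,\bar X_1]=\frac12\sum_{i=0}^1\Phi\Big(-\frac{\sqrt\theta}{1+\theta}\,\frac{|D|}{\sigma_i}\Big),$$
we have the two bounds
$$|r|\le|z_0|+|z_1|+C/n,\qquad|r|\le|z_0-z_1|+|D|(\sigma_0^{-1}+\sigma_1^{-1}).\tag{22}$$
The first compares the summands directly. The second compares both the conditional mean of $V$ and $\epsilon$ with $1/2$.

Gaussian regression gives $E[\,|z_i|\mid D]\le n^{-1/2}+|D-\mu|/\sigma$. Also $f_D(x)|x-\mu|\le C$. The first bound in (22) thus gives $E[u(D)|r|]=O(1/n)$. With (19) and (21), this proves (5).

**The maximum.** Since $\sigma_0+\sigma_1\le\sqrt2\,\sigma$, the leading term of (5) is at most $(\sqrt2-1)/(2\pi\sqrt n)$. Equality holds exactly when $\sigma_0=\sigma_1$ and $\mu=0$. By (5), any sequence of parameters whose squared RMS is within $o(1/n)$ of $\kappa^2$ must satisfy
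$$\sigma_0/\sigma_1\to1,\qquad\sqrt n\,\mu/\sigma\to0.\tag{23}$$
We evaluate the remaining terms of (21) along an arbitrary sequence satisfying (23).

The variable $z_0-z_1$ has variance $2/n$, and its correlation with $D$ is $(\sigma_0+\sigma_1)/(\sqrt2\sigma)$, which tends to one. Hence
$$E[\,|z_0-z_1|\mid D]\le o(n^{-1/2})+2|D-\mu|/\sigma .$$
The second bound in (22), together with (17) and (23), shows that the mixed term is $o(1/n)$.

Next, $t_i\to0$ in probability. Asymptotic equicontinuity of the empirical process gives $\sqrt n\,(H_i(t_i)-H_i(0))\to0$ in probability. By (e), the convergence also holds in $L^2$. The variables $H_0(0)$ and $H_1(0)$ are independent and centered, each with variance $1/(4n)$. Thus (20) gives $E(V-\epsilon)^2=1/(8n)+o(1/n)$.

Substituting in (21) and using (19), the squared RMS is at most
$$\frac{\sqrt2-1}{2\pi\sqrt n}+\frac1{8n}+o(1/n),$$
with equality for identical populations. This proves (6). ∎
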